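# The Limits of Finite Regret for Anonymous Users on Fully Loaded On-Off Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed access of $N$ on-off channels by $K=N\ge2$ users is studied. The users run one policy with private randomness, sense or transmit on one channel per slot, and cannot tell an off channel from an occupied one. Chen and Tong obtained finite expected regret against a centralized fixed allocation on renewal channels with exponential tails. We ask how far this channel assumption can be relaxed, for fixed $K$. Off periods of finite mean are shown to suffice, but no policy has bounded regret over all deterministic channels. With $m$ on-slots and a long enough horizon, the minimax regret on such channels is $\Theta(\sqrt m)$. If the states may depend on past transmissions and on current ones, each overheard with a fixed probability $\theta\in(0,1)$, the minimax regret over $n$ slots is $\Theta(n^{1/3})$. If they may depend on past transmissions only, it lies between $\Omega((n/\log n)^{1/5})$ and $O(n^{1/3})$. A single policy attains both the finite bound and the $n^{1/3}$ bound.

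*Index terms*—Multiaccess, distributed learning, symmetry breaking, regret lower bounds.

## I. Introduction

Identical agents who divide a set of resources without a controller must first break their symmetry. If the resources are only intermittently usable, an agent who finds one unavailable does not know whether a competitor has claimed it. We are interested in how much is necessarily lost to this ambiguity.

Chen and Tong [1] studied the question for multiaccess of on-off channels. Their alternating sensing and access (ASA) policy detects other users by comparing the observed availability of a channel with its known mean. They prove finite expected regret for independent alternating renewal channels whose periods have exponential moments. The activity of a higher priority user need not fit this model. It may be heavy tailed or nonstationary, and it may respond to the transmissions it hears.

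We consider full load, $K=N$. No channel has to be identified as good in this case. Users with distinct labels would take one channel each and lose nothing, whatever the channels did. All regret is therefore the cost of breaking symmetry. One might expect this cost to stay finite, since an off slot costs nothing and an on-slot offers a chance to separate the users. We show that it does not.

### A. Summary of Results

Regret is the number of on-slots that carry no successful transmission. For fixed $K=N\ge2$, and users with neither labels nor shared randomness, the minimax expected regret over $n$ slots is as follows.

| Channel states | Regret | Theorem |
|---|---|---|
| Depend on past transmissions and overhear each current one with fixed probability $\theta\in(0,1)$ | $\Theta(n^{1/3})$ | 1 |
| Depend on past transmissions only | $\Omega((n/\log n)^{1/5})$ and $O(n^{1/3})$ | 2 |
| Deterministic, with $m$ on-slots and $n\ge n_0(K,m)$ | $\Theta(\sqrt m)$ | 3 |
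| Independent renewal, mean off period at most $\mu$ | $O(1+\mu)$ | 4 |

In the second row we do not determine the exponent of the regret itself. We do show that regret plus collisions has minimax order exactly $n^{1/3}$ there.

The lower bounds allow unlimited memory and a common clock. They survive even if the states are padded so that every channel is on for a known fraction $\eta$ of the horizon, which is the knowledge that ASA relies on.

### B. Related Work

Distributed channel access has been studied as a multiplayer bandit problem with stochastic rewards [2]–[5] and with adversarial rewards [6]–[8]. Without collision information, Bubeck, Li, Peres and Sellke [7] obtained sublinear regret against an oblivious adversary. Gan [8] recently improved this to $\tilde O(\sqrt n)$. Against an adaptive adversary, [7] proves a linear lower bound for two players and three arms without shared randomness.

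Our problem differs from [7], [8] in two respects. First, those works have labeled players and spare arms, and their difficulty is the choice of arms. At full load their regret is zero, so their lower bounds do not apply here. Second, our users may sense without transmitting, as in [1], and our lower bounds must hold against this extra ability.

Jamming has also been studied in contention resolution [9], [10], and [11] treats an adversary who chooses which players may act. These works measure throughput up to multiplicative factors, whereas we count the additive loss from full utilization. Symmetry breaking among anonymous users over memoryless channels is considered in [12]. We know of no earlier unbounded lower bound on the regret studied here.

Several of our tools have precedents. Keeping a channel after a first success is the musical chairs rule [4], [5]. An adversary who imitates participants appears in cloning arguments [13] and in the theory of arbitrarily varying channels [14]. We also use Bahadur's expansion [15], the Ramsey reduction to order-invariant algorithms [16], and a representation theorem of Kallenberg [17].

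## II. System Model and Assumptions

There are $N\ge2$ slotted channels and $K=N$ users, all present from slot 1.

### A. Channel Model

Each channel is on or off in each slot. An *on-slot* is a pair (channel, slot) in which the channel is on. The channels are *deterministic* if all states are fixed in advance, possibly with knowledge of the policy.

For $0\le\theta<1$, the channels are *$\theta$-reactive* if the states of slot $t$ are set by a randomized rule with the following information. It knows the policy, the past states, and which user transmitted on which channel before slot $t$. In addition, each transmission of slot $t$ is *overheard* independently with probability $\theta$, which reveals its user and channel to the rule. We call $0$-reactive channels *causal*.

### B. User Action and Feedback

Actions and feedback are those of [1]. In each slot a user picks one channel and either senses it or transmits on it. In both cases she learns only whether it is *available*, meaning that it is on and no other user transmits on it. A transmission succeeds exactly when the channel is available.

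A *policy* maps a private random seed and past feedback to an action. All users follow the same policy with i.i.d. seeds. In the lower bounds, the policy may depend on every parameter, including the horizon.

An on-slot is *wasted* unless exactly one user transmits in it. A centralized fixed allocation wastes none. The regret $\mathcal R_n$ is the number of wasted on-slots in the first $n$ slots. This is the regret of [1], counted over slots, when $K=N$ and every target equals the common channel mean. We write $\mathcal C_n$ for the number of slots in which two users transmit on the same channel, whether it is on or off.

## III. A Distributed Learning and Access Policy

We call our policy windowed sensing and access (WSA). It uses no parameter other than $N$.

### A. Policy States and Transitions

A user is *free* or *settled*, and starts free. For each channel $j$ she keeps a counter $k_j$, initially 0, and a *window*, initially closed. In every slot, a free user picks a channel $j$ uniformly at random.

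1. If her window on $j$ is closed, she senses $j$. If it is available, she increases $k_j$ by one and opens the window for the next $k_j^2$ slots.
2. If her window on $j$ is open, she transmits with probability $1/k_j$ and senses otherwise. If a transmission succeeds, she settles on $j$.

A settled user transmits on her channel forever. That channel is then *occupied*, and no other user can settle on it. A channel that is not occupied is *vacant*. The number of vacant channels always equals the number of free users.

### B. Time Structure

A free user cannot tell that a channel has just been taken, so her windows must expire. The $k$th window lasts $k^2$ slots but contains at most $k$ transmissions on average. This balance lets us charge all losses to the number of windows.

**Lemma 1.** Let $Z_n$ be the total number of windows opened in the first $n$ slots. On $\theta$-reactive channels, WSA satisfies
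$$\mathbb E\mathcal R_n\le\frac{7N}{1-\theta}\,\mathbb EZ_n,\qquad \mathbb E\mathcal C_n\le\mathbb EZ_n,\qquad Z_n\le2.5\,N^2n^{1/3}.$$

The proof is in the Appendix.

## IV. Main Results

Throughout, $K=N\ge2$ and $c>0$ is an absolute constant.

**Theorem 1.** Let $0<\theta<1$ and $n\ge\theta^{-2}$. For every policy there are $\theta$-reactive channels on which
$$\mathbb E\mathcal R_n\ge c\,(\theta^2n)^{1/3}.$$
On all $\theta$-reactive channels, WSA has $\mathbb E\mathcal R_n\le18N^3n^{1/3}/(1-\theta)$.

**Theorem 2.** Let $n\ge2$. For every policy there are causal channels on which
$$\mathbb E\mathcal R_n\ge\frac cK\Big(\frac n{\ln n}\Big)^{1/5},$$
and causal channels on which $\mathbb E(\mathcal R_n+\mathcal C_n)\ge c\,n^{1/3}$. On all causal channels, WSA has $\mathbb E(\mathcal R_n+\mathcal C_n)\le20N^3n^{1/3}$.

**Theorem 3.** For every $m\ge1$ there is $n_0(K,m)$ such that, for $n\ge n_0$ and every policy, some deterministic channels with $m$ on-slots in total give
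$$\mathbb E\mathcal R_n\ge\frac{\sqrt m}{400K^3}.$$
A policy that knows $m$ achieves $\mathbb E\mathcal R_n\le3N^2\sqrt m$ on all causal channels with at most $m$ on-slots.

**Theorem 4.** Suppose the channels are causal. Suppose also that, after each on-slot, the expected time to the next on-slot of that channel, given the entire past, is at most $g$. Then WSA has $\mathbb E\mathcal R_n\le175N^4g$ for all $n$. For independent alternating renewal channels with mean off periods at most $\mu$, one may take $g=1+\mu$.

The proofs are in the Appendix. We outline the lower bounds here.

For Theorems 1 and 2, the channel simulates a large population of users and hides the real ones among them. If few members are likely to transmit, the channel turns on and discards those who do. The slot is then likely to be wasted, and the population shrinks only slightly. If many are likely to transmit, two real users collide with probability of order at least $1/r^2$, where $r$ is proportional to the population size. The loss is of order $\min(r,n/r^2)$, which gives $n^{1/3}$.

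A causal channel cannot wait to see a collision before turning on. To prove Theorem 2, we make the simulated transmissions only pairwise independent. This lets the channel turn on blindly while every pair remains equally likely to be real.

For Theorem 3, Ramsey's theorem supplies slots on which a clock is useless. On these slots the users behave as independent copies of each other, given the idle on-slots. A long run of successes by one user is then often contested by another.

Knowing the fraction of on-slots does not remove these bounds.

**Corollary 1.** Fix $\eta\in(0,1)$ and let $n'=\lfloor\min(\eta,1-\eta)n\rfloor$.

(a) Each lower bound of Theorems 1–3 for horizon $n'$ also holds at horizon $n$, on channels of the same kind that each have exactly $\lfloor\eta n\rfloor$ on-slots. For Theorem 3, $m$ counts the on-slots up to slot $n'$.

(b) For every policy that does not depend on the horizon, there is a state process on which $\mathbb E\mathcal R_n\to\infty$. The process is independent of the users and is i.i.d. Bernoulli($\eta$) after an almost surely finite time.

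*Proof.* For (a), run the construction for $n'$ slots. Then keep each channel on until it has $\lfloor\eta n\rfloor$ on-slots. This is possible because $n'\le\lfloor\eta n\rfloor\le n-n'$, and regret never decreases.

For (b), choose $l\ge1$ with probability $2^{-l}$. Use the channels of Theorem 3 with $m=4^l$, followed by Bernoulli states. Each $l$ contributes at least $1/(400K^3)$ to $\lim_n\mathbb E\mathcal R_n$. ∎

## V. Conclusion

At full load, finite regret needs neither exponential tails nor known channel means. It cannot be extended uniformly to arbitrary state sequences, and it gives way to polynomial regret when the states respond to transmissions.

The exponent for causal channels remains open between $1/5$ and $1/3$. Our proof of Theorem 3 gives no explicit $n_0$, and hence no growth rate in $n$ for deterministic channels. We have not optimized the dependence on $K$, or treated $K<N$ and unequal targets.

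## Appendix

### A. Proof of Lemma 1

A user opens her $k$th window on a channel only after the first $k-1$ have ended. Hence $(k-1)^3/3\le n$, so $k\le2.5n^{1/3}$. Summing over the $N^2$ user-channel pairs bounds $Z_n$.

Call a slot *exceptional* if at least two free users transmit in it, or if a free user transmits on an occupied channel. Every collision occurs in an exceptional slot.

Let $p_{uj}$ be the probability, given the past, that free user $u$ transmits on $j$. It is $1/(Nk)$ during her $k$th window on $j$ and zero outside windows. The probability that two free users transmit is at most
$$\tfrac12\Big(\sum_{u,j}p_{uj}\Big)^2\le\tfrac12N^2\sum_{u,j}p_{uj}^2 .$$
Over its lifetime, a window contributes at most $1/N^2$ to the last sum. So the expected number of such slots is at most $\mathbb EZ_n/2$.

No window is opened on an occupied channel. If a user's $k$th window is open when the channel becomes occupied, she makes at most $k/N$ further transmissions there on average. These total at most $\mathbb EZ_n/N$. The expected number of exceptional slots is thus at most $\mathbb EZ_n$. This bounds $\mathbb E\mathcal C_n$, and shows that exceptional slots contribute at most $N\,\mathbb EZ_n$ to the expected regret.

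Every other wasted on-slot lies on a vacant channel, in a slot that the overheard transmissions alone do not make exceptional. Call any on-slot $(j,t)$ with these two properties *ordinary*. Define $G_{jt}$ as the number of windows opened on $j$ in slot $t$, plus $k$ if a user settles on $j$ in that slot during her $k$th window. Then $\sum_{j,t}G_{jt}\le2Z_n$.

Condition on the past, the overheard transmissions and the current states, and let $(j,t)$ be ordinary. The free users who were not overheard still act independently. Such a user $u$ transmits on $j$ with probability
$$\frac{(1-\theta)p_{uj}}{1-\theta\sum_{j'}p_{uj'}}\in[(1-\theta)p_{uj},\,p_{uj}].$$
If her window on $j$ is closed, she senses $j$ with probability at least $1/N$. Any $N-1$ or fewer such users all refrain from transmitting on $j$ with probability at least $(1-1/N)^{N-1}\ge1/e$.

If a free user was overheard on $j$, she therefore settles with probability at least $1/e$. Otherwise some free user $u$ was not overheard. Indeed, at most one free user was overheard, and if one was, she transmitted on a second vacant channel, so there are at least two free users. If the window of $u$ on $j$ is closed, she opens it with probability at least $1/(eN)$. If her $k$th window is open, she settles on $j$ with probability at least $(1-\theta)/(eNk)$.

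In every case, the conditional mean of $G_{jt}$ is at least $(1-\theta)/(eN)$. The expected number of ordinary on-slots is therefore at most $2eN\,\mathbb EZ_n/(1-\theta)$. Since $1+2e<7$, the lemma follows. ∎

### B. Proofs of the Upper Bounds

The upper bounds of Theorems 1 and 2 follow at once from Lemma 1.

*Theorem 4.* Suppose a user has just opened her $k$th window on $j$, with $k\ge24Ng$. By Markov's inequality, the window contains fewer than $6Nk$ on-slots of $j$ with probability at most $6Nkg/k^2\le1/4$.

She can open another window on $j$ only if she stays free and $j$ stays vacant throughout this one. While that holds, each on-slot of $j$ settles her with probability at least $1/(eNk)$. She passes $6Nk$ such on-slots with probability at most $e^{-6/e}<1/4$.

Thus window $k+1$ is opened with conditional probability at most $1/2$. Each counter has final mean at most $24Ng+2\le25Ng$. Hence $\mathbb EZ_n\le25N^3g$, and Lemma 1 applies. On a renewal channel, an on-slot is followed by another on-slot or by a fresh off period, so $g=1+\mu$ is valid. ∎

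*Theorem 3.* In each slot, let a free user transmit with probability $m^{-1/2}$ on a uniformly chosen channel, and settle after a success. An on-slot of an occupied channel is wasted with probability at most $m^{-1/2}$. An on-slot of a vacant channel settles a user with probability at least $m^{-1/2}/(eN)$, and at most $N$ users settle. The expected regret is at most $\sqrt m+eN^2\sqrt m\le3N^2\sqrt m$. ∎

### C. Lemmas for Theorems 1 and 2

In our constructions only one channel, the *test channel* $j_t$, can be on in slot $t$. The rule uses only transmissions on test channels.

For a given user, let $x(t)$ indicate that she transmits on $j_t$. Let $y(t)$ indicate that $j_t$ is available to her, whether or not she picks it. Her *history* is $h=(j_s,x(s),y(s))_{s<t}$. Her action in slot $t$ is a function of her seed and $(j_s,y(s))_{s<t}$.

Conditioning on all histories and on the rule's past randomness thus restricts each seed separately. Given this information, the users act independently. A user with history $h$ transmits on channel $j$ with a probability $p(h,j)$ determined by the policy, and $\sum_jp(h,j)\le1$.

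We use a *virtual system* of $M$ copies of a user, each with a history. Copies are gradually removed from a surviving set $V$. The system is *active* while fewer than $r$ copies have been removed. For $i\in V$, write $p_i=p(h_i,j_t)$ and $q_i=1-p_i$.

Real users are identified with a uniformly random set $A$ of copies, independent of the virtual system. The rule simulates the other copies. It sets the states so that the real users have the histories of their copies as long as $A\subseteq V$. Once this inclusion fails, or the system becomes inactive, all channels stay off. Expectations below include the choice of $A$.

**Lemma 2.** Suppose that in every active slot, given the past of the virtual system, the expected waste is at least $\alpha$ and at least $\beta$ times the expected number of removals. Then $\mathbb E\mathcal R_n\ge\frac12\min(\alpha n,\beta r)$.

*Proof.* If $r$ removals occur within $n$ slots with probability at least $1/2$, the expected number of removals is at least $r/2$. Otherwise the expected number of active slots is at least $n/2$. ∎

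*Lower bound of Theorem 1.* Let $r=\lceil(\theta^2n)^{1/3}\rceil$, $M=8Kr$, $|A|=K$ and $j_t=1$. In an active slot, the surviving copies transmit independently with probabilities $p_i$. Put $\sigma=\sum_{i\in V}p_i$.

If $\sigma\le2$, remove the copies that transmit and give the others $y=1$. The real channel is on. If $A$ survives the slot, no real user transmitted, so the histories agree and the on-slot is wasted. This has probability at least $1-K(r+2)/M\ge1/2$. The expected number of removals is at most 2.

If $\sigma>2$, remove nobody and give every copy $y=0$. The real channel is on exactly when at least two transmissions on it are overheard. It is available to nobody in either case, so the histories agree. By Cantelli's inequality, at least two copies transmit with probability at least
$$1-\frac{\sigma}{\sigma+(\sigma-1)^2}\ge\frac13 .$$
For any two given copies $a,b\in V$,
$$\mathbb P(\{a,b\}\subseteq A\subseteq V)\ge\frac{K(K-1)}{M^2}\Big(1-\frac{(K-2)r}{M-2}\Big)\ge\frac7{1024r^2}.$$
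Both transmissions are overheard with probability $\theta^2$. The expected waste is thus at least $\theta^2/(440r^2)$.

Apply Lemma 2 with $\alpha=\theta^2/(440r^2)$ and $\beta=1/4$. Since $r\le2(\theta^2n)^{1/3}$, we obtain $\mathbb E\mathcal R_n\ge(\theta^2n)^{1/3}/3520$. ∎

For the bound on $\mathcal R_n+\mathcal C_n$ in Theorem 2, take $r=\lceil n^{1/3}\rceil$ and leave the channel off whenever $\sigma>2$. This rule is causal. Counting collisions in those slots gives the same calculation without the factor $\theta^2$.

To bound the regret alone on causal channels, we need a different virtual slot.

**Lemma 3.** Let $M\ge8$ be even, let $M/2<|V|\le M$, and let $0<p_i<1$ for $i\in V$. There are numbers $\kappa_{ab}\in[0,1]$ and a random triple
$$x\in\{0,1\}^V,\qquad o\in V\cup\{\text{idle},\text{none}\},\qquad D\subseteq V$$
with the following properties.

(a) For each pair $a\ne b$, one can adjoin a bit $\omega$ so that $\omega,x_a,x_b$ are independent with means $\kappa_{ab},p_a,p_b$. Whenever $a,b\notin D$, the outcomes $o=\text{idle}$, $o=a$ and $o=b$ occur exactly when $(\omega,x_a,x_b)$ equals $(1,0,0)$, $(1,1,0)$ and $(1,0,1)$, respectively.

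(b) The quantity $\ell=M^{-2}\sum_{a<b}\kappa_{ab}(p_ap_b+q_aq_b)$ satisfies
$$\ell\ge\frac1{24M^4\ln M},\qquad \ell\ge\frac{\mathbb E|D|}{100}.$$

*Proof.* Number $V$ so that the odds $\rho_i=p_i/q_i$ satisfy $\rho_1\ge\rho_2\ge\cdots$. Put $S=\sum_i\rho_i$ and $S'=S-\rho_1$.

*Case 1: $S'\le1$.* Take independent $x_i$ with means $p_i$. Set $o=\text{idle}$, $D=\{i:x_i=1\}$ and $\kappa_{ab}=1$. Then (a) holds and $\mathbb E|D|\le2$. Since $q_i\ge1/2$ for $i\ge2$, we have $\ell\ge\binom{M/2}2/(4M^2)\ge1/50$.

*Case 2: $d\rho_d\ge M^2$ for some $d\ge2$.* Again take independent $x_i$. Set $o=\text{none}$ and $D=\{i\le d:x_i=0\}$. Let $\kappa_{ab}=1$ if $a,b\le d$, and $\kappa_{ab}=0$ otherwise. Then (a) holds and $\mathbb E|D|\le d/\rho_d\le d^2/M^2$. Since $p_i\ge1/2$ for $i\le d$, we have $\ell\ge d^2/(16M^2)$.

*Case 3: neither holds.* Then $1<S'\le\sum_{d=2}^MM^2/d\le M^2\ln M$. Set $D=\emptyset$ and define
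$$\lambda=\frac1{3S(M+S')^2},\qquad \gamma=\lambda\Big(\delta_0+\sum_i\rho_i\delta_{e_i}\Big).$$
Here $\delta_0$ and $\delta_{e_i}$ are unit masses at the zero vector and the $i$th unit vector. We complete $\gamma$ to a pairwise independent law.

Let $\xi_i=x_i-p_i$, and write $\gamma(f)$ for the integral of $f$. Using $\rho_i=p_i(1+\rho_i)$,
$$\gamma(1)=\lambda(1+S),\qquad\gamma(\xi_i)=-\lambda p_i(S-\rho_i),$$
$$\gamma(\xi_i\xi_j)=\lambda p_ip_j(S-\rho_i-\rho_j-1)\quad(i\ne j).$$
Let $P$ be the product law with means $p_i$, let $\chi_i=\xi_i/(p_iq_i)$, and put
$$\varphi=1-\gamma(1)-\sum_i\gamma(\xi_i)\chi_i-\sum_{i<j}\gamma(\xi_i\xi_j)\chi_i\chi_j .$$
By orthogonality under $P$, the measure $\gamma+\varphi P$ has mass 1 and gives integral zero to every $\xi_i$ and every $\xi_i\xi_j$ with $i\ne j$.

We check that $\varphi\ge0$. We have $|p_i\chi_i|\le1+\rho_i$ and $1+\rho_1\le S$. Let $B=\sum_{i\ge2}(1+\rho_i)$, so that $\max(2,S')\le B\le M+S'$. The factor $|S-\rho_i-\rho_j-1|$ is at most $S'$ when $i=1$, and at most $S$ always. Separating the terms that contain index 1 gives
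$$|1-\varphi|\le\lambda\big[2S+(SS'+SB)+(SS'B+\tfrac12SB^2)\big]\le3\lambda SB^2\le1 .$$
So $\gamma+\varphi P$ is a probability law under which the $x_i$ are pairwise independent with means $p_i$.

Give $(x,o)=(0,\text{idle})$ mass $\lambda$, give $(e_i,i)$ mass $\lambda\rho_i$, and give $(x,\text{none})$ mass $\varphi(x)P(x)$. Put $\kappa_{ab}=\lambda/(q_aq_b)$, which is at most $\lambda SB\le1$.

For a pair $a,b$, set $\omega=1$ if $o\in\{\text{idle},a,b\}$. If $x_a=x_b=1$, let $\omega$ be a fresh coin with mean $\kappa_{ab}$. In all other cases set $\omega=0$. Since $\lambda=\kappa_{ab}q_aq_b$ and $\lambda\rho_a=\kappa_{ab}p_aq_b$, and likewise for $b$, the bit $\omega$ has mean $\kappa_{ab}$ given each value of $(x_a,x_b)$. This proves (a).

Finally, $\sum_{a<b}\rho_a\rho_b=\frac12\sum_a\rho_a(S-\rho_a)\ge SS'/2$. Therefore
$$\ell\ge\frac{S'}{6M^2(M+S')^2}\ge\frac1{6M^2(2M^2/S'+2S')}\ge\frac1{24M^4\ln M}.\qquad∎$$

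*Lower bound on the regret in Theorem 2.* Replace each action by a uniformly random one with probability $\varepsilon$. This changes the expected regret on any channels by at most $K^2n^2\varepsilon$. Taking $\varepsilon$ small, we may assume $0<p(h,j)<1$.

Only users 1 and 2 are hidden among the copies, so $A=\{a,b\}$. The other $K-2$ users are *bystanders*. Each appears once in the virtual system, in addition to the $M$ copies, and is never removed. Take $r=M/2$.

In an active slot, choose $j_t$ to minimize the sum of the bystanders' transmission probabilities. This sum is at most $(K-2)/K$. Hence no bystander transmits on $j_t$ with probability at least $2/K$.

Draw $(x,o,D)$ from Lemma 3, draw the bystanders' transmissions independently, and remove $D$. A copy $i$ gets $y=1$ exactly when $o\in\{\text{idle},i\}$ and no bystander transmits on $j_t$. A bystander gets $y=1$ exactly when $o=\text{idle}$ and no other bystander transmits on $j_t$. This defines the virtual system without reference to $A$.

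The real rule turns $j_t$ on with probability $\kappa_{ab}$, and we call the resulting state $\omega$. After the slot it has seen $x_a$ and $x_b$. It then samples $(x,o,D)$ from the conditional law given $(\omega,x_a,x_b)$. This rule is causal. By Lemma 3(a), the triple has the required law, and all real histories agree with their virtual counterparts while $a,b$ survive.

An on-slot is wasted if $x_a=x_b$ and no bystander transmits on it. Averaging over $A$, the expected waste in an active slot is at least $\ell/K$. Lemmas 2 and 3(b) give
$$\mathbb E\mathcal R_n\ge\frac1{2K}\min\Big(\frac n{24M^4\ln M},\frac M{200}\Big).$$
Choose $M=8\lceil(n/\ln n)^{1/5}\rceil$. ∎

### D. Lemmas for Theorem 3

Only channel 1 is ever on in this section, and we number its on-slots consecutively. A *clockless* user has a state $z$. In each on-slot she draws a pair $(x,z')$ afresh from a law depending only on $z$, and transmits if $x=1$. She moves to $z'$ if the channel is available to her, and otherwise stays in $z$.

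**Lemma 4.** Consider $K\ge2$ clockless users with a common transition law and i.i.d. initial states. The number $R$ of wasted slots among the first $m$ on-slots satisfies $\mathbb ER\ge\sqrt m/(384K^3)$.

*Proof.* The first slot is wasted with probability at least $1-\max_pKp(1-p)^{K-1}\ge1/2$. We may thus assume $m\ge8K$. Let $p(z)=1-q(z)$ be the transmission probability in state $z$. Suppressing each transmission with probability $\varepsilon$ changes $\mathbb ER$ by at most $Km^2\varepsilon$. We may therefore assume that $q$ is bounded away from zero. Continue the on-slots forever.

*Step 1: conditional independence.* A collision changes no state. An idle slot has probability $\prod_iq_i$, and a success of user $i$ has $p_i/q_i$ times this probability.

The slots without collision therefore form the jump chain of the following continuous-time process. A common Poisson clock of rate 1 produces idle slots. At each of these, every user independently draws $z'$ conditioned on $x=0$. Between them, each user independently has successes at rate $p(z)/q(z)$, drawing $z'$ conditioned on $x=1$. Given the clock, the users' trajectories are i.i.d.

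Let *stage* $k$ run from just after idle slot $k-1$ through idle slot $k$. Let $T_{ik}$ count the successes of user $i$ in stage $k$. Put $L=\lfloor m/(8K)\rfloor$ and $s=\lceil\sqrt m\rceil$. Let $E_{ik}$ be the event that user $i$ has fewer than $L$ successes before stage $k$, and define
$$\tilde T_{ik}=\min(T_{ik},L)\,\mathbf 1[E_{1k}\cap\dots\cap E_{Kk}].$$
Write $u_k=\mathbb P(E_{1k}\mid\text{clock})$ and $\pi_{kl}=\mathbb P(E_{1k},\,T_{1k}\ge l\mid\text{clock})$. Conditional independence and the Cauchy–Schwarz inequality give
$$\sum_{k\le s}\mathbb E\min(\tilde T_{1k},\tilde T_{2k})=\sum_{k\le s}\sum_{l\le L}\mathbb E\big[\pi_{kl}^2u_k^{K-2}\big]\ge\frac1{sL}\Big(\sum_{k\le s}\mathbb E\tilde T_{1k}\Big)^2.\tag{1}$$
Here we used $u_k\le1$ and $\mathbb E\tilde T_{1k}=\sum_{l\le L}\mathbb E[\pi_{kl}u_k^{K-1}]$.

*Step 2: contested successes.* Let $\tau$ be the first slot in which one of the following happens:

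- a user has her $L$th success within one stage;
- stage $s$ ends;
- a stage ends with some user having at least $L$ successes in total.

There are at most $2KL\le m/4$ successes up to $\tau$. Call a success *contested* if a different user succeeds later in the same stage. Let $Y$ count the contested successes up to $\tau$. We claim that
$$Y\ge\sum_{k\le s}\min(\tilde T_{1k},\tilde T_{2k}).\tag{2}$$

A stage with a nonzero term begins no later than $\tau$. Of users 1 and 2, take the one whose last success in this stage comes first. If that success occurs by $\tau$, all her successes in the stage count toward $Y$. Otherwise both users succeed after $\tau$ in this stage. Then $\tau$ is some user's $L$th success in the stage, and all $L$ of those successes are contested. This proves (2).

User $j$ succeeds later in the current stage exactly when she transmits in her next available slot. Her state is frozen until then, and her draw in a slot is independent of its availability to her. This event therefore has probability $p_j$. Given the past, the probability that $i$ succeeds now and $j\ne i$ succeeds later in the stage is
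$$p_ip_j\prod_{v\ne i}q_v\le\mathbb P(\text{exactly $i$ and $j$ transmit now}).$$
Summing over ordered pairs, the expected number of contested successes in the first $m$ slots is at most $2\,\mathbb ER$. If $\tau>m$, then $R\ge3m/4\ge Y$. Hence
$$\mathbb EY\le3\,\mathbb ER.\tag{3}$$

*Step 3: conclusion.* We may assume $\mathbb ER\le s/2$. Suppose every user has fewer than $L$ successes in the first $s$ stages. Then the first $m$ slots contain either $s$ idle slots or fewer than $KL$ successes, and $R\ge s$ in both cases. By Markov's inequality, this has probability at most $1/2$.

Otherwise, considering the first stage in which a user reaches $L$ successes in total shows that $\sum_i\sum_{k\le s}\tilde T_{ik}\ge L$. By symmetry, $\sum_{k\le s}\mathbb E\tilde T_{1k}\ge L/(2K)$. Now (1)–(3) give $3\,\mathbb ER\ge L/(4K^2s)$. Since $L\ge m/(16K)$ and $s\le2\sqrt m$, the lemma follows. ∎

To reduce a general policy to a clockless one, we cite the following result. A random array $(X_J)$ indexed by the finite subsets of $\mathbb N$ is *contractable* if its law is invariant under all strictly increasing maps $\mathbb N\to\mathbb N$.

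**Lemma 5** (Kallenberg [17, Theorem 7.15]). A contractable $\{0,1\}$-valued array has the same law as an array
$$X_J=f_{|J|}\big((U_I)_{I\subseteq J}\big).$$
Here the $U_I$ are i.i.d. uniform on $[0,1]$, the $f_k$ are measurable, and the arguments are listed according to the increasing enumeration of $J$.

*Lower bound of Theorem 3.* For $J=\{t_1<\dots<t_k\}$, consider a user to whom channel 1 was available before $t_k$ exactly in slots $t_1,\dots,t_{k-1}$, and no other channel was ever available. Let $X_J$ indicate that she transmits on channel 1 in slot $t_k$, and put $X_\emptyset=0$. This array is a function of her seed.

If channel 1 is on exactly in a finite set $F$ of slots, the regret is a fixed function of $K$ independent copies of $(X_J)_{J\subseteq F}$, relabeled in increasing order. Its expectation is continuous in the law of this finite array.

Suppose that for infinitely many $n$, some policy has expected regret below $\sqrt m/(400K^3)$ for every $m$-element set $F\subseteq\{1,\dots,n\}$. Fix $d$. For each $k\le d$, color the $k$-element sets of slots by the law of their array, using finitely many cells of total variation diameter at most $1/d$. For large enough $n$, Ramsey's theorem gives $d$ slots on which all these colorings are constant.

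Relabel these slots $1,\dots,d$, and let $d\to\infty$ along a subsequence on which all finite-dimensional laws converge. The limit array is contractable. Its expected regret on the first $m$ on-slots is at most $\sqrt m/(400K^3)$.

Represent the limit as in Lemma 5. If $J$ is the set of a user's past available slots, take her state to be $(U_I)_{I\subseteq J}$, relabeled in increasing order. In on-slot $t$, her action and her candidate next state are functions of this state and of the fresh variables $(U_{I\cup\{t\}})_{I\subseteq J}$. These functions do not depend on $t$. The users are thus clockless, which contradicts Lemma 4. ∎
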